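# The Preconditioning Effect of Adam Ends at Diagonal Dominance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adam is usually described as a diagonal preconditioner, which suggests that it should be fast on any quadratic that becomes well-conditioned after diagonal scaling. We show that this is false, and we locate the boundary. Let $\nu$ be the largest ratio of off-diagonal to diagonal mass in a row of the Hessian. Let $\tau$ be the Hessian's trace divided by its smallest diagonal entry, and suppose the Jacobi-scaled Hessian is within a small constant $\eta$ of the identity. When the constant in its denominator is negligible, optimally tuned Adam reduces the error by a constant factor in $\mathcal O(\log\tau)$ iterations if $\nu\le1$. If $1<\nu\le2$, its worst-case complexity is $\tau^{\Theta((\nu-1)/\log(1/\eta))}$. The lower bound covers every step-size schedule and all moment parameters $\beta_1\le\beta_2$. It holds for Hessians arbitrarily close to the identity: one step of gradient descent nearly solves the problem, while Adam cannot halve the loss in $d^{\Omega(1)}$ iterations. Two explicit families show that, for bounded step-sizes, a polynomial slowdown survives any choice of the denominator constant. One of them uses random initialization and has dimension nearly logarithmic in the condition number.

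## 1 Introduction

Adam (Kingma and Ba, 2015) rescales each gradient coordinate by a running estimate of its magnitude. Das, Agarwal, Sanghavi and Dhillon (2024) studied how far this relieves ill-conditioning on quadratics
$$f(x)=\tfrac12(x-x_*)^\top Q(x-x_*),\qquad Q\in\mathbb R^{d\times d},\ Q\succ0 .$$
Let $D$ be the diagonal of $Q$, let $\kappa=\mathrm{cond}(Q)$, and let $\overline\kappa=\mathrm{cond}(D^{-1/2}QD^{-1/2})$. When $\overline\kappa=\mathcal O(1)$, their bound for a momentum-free variant of Adam is $\widetilde{\mathcal O}(\min(d\sqrt{d\kappa},\kappa))$. Gradient descent (GD) with the Jacobi preconditioner $D^{-1}$ needs only logarithmically many iterations on the same problems. This exponential gap raises the following question:

> *When does some tuning of Adam match diagonal preconditioning, and how much is lost when none does?*

Our answer uses three quantities:
$$\nu(Q)=\max_i\sum_{j\ne i}\frac{|Q[i,j]|}{Q[i,i]},\qquad \eta(Q)=\|I-D^{-1/2}QD^{-1/2}\|_2,\qquad \tau(Q)=\frac{\operatorname{tr}Q}{\min_iQ[i,i]}. \tag{1}$$
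Diagonal dominance means $\nu\le1$. Small $\eta$ means $\overline\kappa\approx1$. Always $d\le\tau\le d\kappa$. Our **main results** are as follows.

**1.** Theorem 1 gives Adam, with momentum and from any initialization, a linear rate governed by a power of $\tau$. The bound is logarithmic in $\tau$ under strict diagonal dominance, and also at $\nu=1$ when $\eta$ is small.

**2.** Theorem 2 is our main result. For any $\nu>1$ and $\eta>0$, no step-size schedule and no choice of $\beta_1\le\beta_2$ avoids polynomially many iterations, provided the denominator constant $\delta$ is small enough. For $\nu\le2$ and small $\eta$, the exponents in Theorems 1 and 2 agree up to an absolute constant (Corollary 1).

**3.** Theorems 3 and 4 allow any $\delta$, and bounded step-sizes chosen with full knowledge of the problem. A power of $d$ is necessary even when $\kappa\approx1$. A power of $\kappa$ is necessary even when $\overline\kappa\approx1$, the dimension is $\mathcal O(\log\kappa\log\log\kappa)$, and the initialization is random.

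**High-level overview of proof techniques.** Adam's coordinates share one speed limit. If $\nu>1$, the errors in a group of coordinates can mask a slightly larger error in another coordinate. Masked errors can then be amplified and passed from group to group faster than Adam removes them. The lower bound organizes this by recursively splitting the time horizon. The upper bound limits it by interpolating between the norms that define $\nu$ and $\eta$.

| Hessian, with $\eta\le1/50$ | Das et al. | Best-tuned Adam (this paper) | Jacobi GD |
|---|---|---|---|
| $\nu\le1$ | $\widetilde{\mathcal O}(\min(d\sqrt{d\kappa},\kappa))$ | $\mathcal O(\log\tau)$ | $\mathcal O(\log\tau)$ |
| $1<\nu\le2$ | $\widetilde{\mathcal O}(\min(d\sqrt{d\kappa},\kappa))$ | $\tau^{\Theta((\nu-1)/\log(1/\eta))}$ | $\mathcal O(\log\tau)$ |

*Table 1. Iterations to reduce the $\ell_\infty$ error by a constant factor. Corollary 1 makes the third column precise.*

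## 2 Related Work

The closest work is Das et al. (2024). Besides their upper bounds, they observe experimentally that Adam can lose to GD when $\overline\kappa\approx\kappa$ is large. Our separation occurs already at $\kappa\approx1$. Zhang et al. (2024) obtain initialization-dependent rates for block-diagonal Hessians. Balles et al. (2020) relate sign descent to diagonal concentration of the Hessian. Xie et al. (2025) and Vaswani et al. (2026) analyze Adam under $\ell_\infty$ and non-uniform smoothness, respectively, and Dereich et al. (2025) determine its local rates. Cohen et al. (2025) and Podorozhny (2026) describe the adaptive preconditioner through time-averaged or quasi-static approximations. Kunstner et al. (2023) and Jambulapati et al. (2023) compete with optimal diagonal preconditioning using other algorithms.

The counterexamples of Reddi et al. (2018) use changing losses. We know of no earlier polynomial separation of Adam from GD on well-conditioned deterministic quadratics that covers all schedules. Covering them matters, since irregular schedules can greatly accelerate even GD (Kelner et al., 2022; Altschuler and Parrilo, 2025).

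We borrow several ideas. Theorem 2 uses a resisting oracle (Nemirovski and Yudin, 1983) and a zero-chain (Carmon et al., 2020). Wilson et al. (2017) also exploit coordinates that move in lockstep. Theorem 3 combines the small spectral radius of trees (Kesten, 1959) with a propagation estimate in the style of Lieb and Robinson (1972). The cascade in Theorem 4 resembles the peaking phenomenon in control (Sussmann and Kokotović, 1991).

## 3 Preliminaries

Let $g_k=\nabla f(x_k)$ and $m_{-1}=v_{-1}=0$. With all operations coordinate-wise, Adam is
$$m_k=\beta_1m_{k-1}+g_k,\quad v_k=\beta_2v_{k-1}+g_k^2,\quad u_k=\frac{m_k}{\sqrt{v_k+\delta^2}},\quad x_{k+1}=x_k-\alpha_ku_k. \tag{2}$$
This is the basic form in Das et al., with a step-size schedule $\alpha_k>0$. The usual normalization and bias correction of the moments can be absorbed into $\alpha_k$, apart from their effect on $\delta$. Throughout, $\delta>0$ and $0\le\beta_1\le\beta_2\le1$. We call $u_k$ the *normalized step*.

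### 3.1 Notation

Superscripts index coordinates. We write $q_i=Q[i,i]$, $q_{\min}=\min_iq_i$ and $a^\pm=\max(\pm a,0)$. When $\beta_2<1$, let $H=1/(1-\beta_2)$. In proofs we translate so that $x_*=0$.

### 3.2 Important Definitions

Let $F(y)=\sqrt{1+\beta_1y^2}$. Put $R(n)=\big(\sum_{t=0}^{n-1}\beta_1^t\big)^{1/2}$ for $n\ge1$, and $R(n)=0$ for $n\le0$.

**Definition 1.** A finite or infinite real sequence $(a_k)$ is *admissible from time $b\ge0$* if $a_k=0$ for $k<b$, and $a_k^\pm\le F(a_{k-1}^\pm)$ for all $k$ and both signs.

Such a sequence satisfies $|a_k|\le R(k-b+1)$. The sequence $a_k=R(k+1)$ is itself admissible from time $0$.

**Lemma 1 (Possible motions of one coordinate).**

(a) *For any gradient sequence, $(u_k)$ is admissible from time $0$. In particular $|u_k|\le R(k+1)\le\sqrt{k+1}$, and $|u_k|\le\sqrt H$ if $\beta_2<1$. If $u_{b-1}=0$, then $(u_k\mathbb 1_{k\ge b})$ is admissible from time $b$.*

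(b) *Let $(a_k)$ be admissible and $0<\gamma\le\frac12$. There are gradients $g_0,\dots,g_{T-1}$, with $g_k$ depending only on $a_0,\dots,a_k$, such that $u_k=\gamma a_k$ and $|g_k|\le\delta(10T)^{T/2}$.*

The proof is in Appendix A.

## 4 Main Results for Quadratic Functions

As a baseline, the Jacobi step $x\mapsto x-D^{-1}\nabla f(x)$ multiplies $f$ by at most $\eta(Q)^2$, whatever $\nu(Q)$ and $\tau(Q)$ are. Our guarantee for Adam involves all three quantities.

**Theorem 1 (Adam: upper bound).** *Suppose $\nu(Q)\le\nu\le2$, $\eta(Q)\le\eta$, $\tau(Q)\le\tau$, $\beta_2<1$ and $\|x_0-x_*\|_\infty\le B$. Let $p\ge2$ satisfy*
$$\nu^{p-2}\eta^2\le\frac1{50H}.$$
*With geometrically decaying step-sizes and small enough $\delta$, Adam reaches $\|x_k-x_*\|_\infty\le\varepsilon$, for $\varepsilon\le B/2$, in*
$$\mathcal O\Big(H^{7/2}\,p\,\tau^{1/p}\log\frac{\tau^{1/p}B}{\varepsilon}\Big)$$
*iterations.*

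Appendix B gives the hyper-parameters and the proof.

**Remark 1.** Always $\eta(Q)\le\nu(Q)$, since $\eta(Q)$ is the spectral radius of $I-D^{-1}Q$. For $\nu<1$ we may therefore take $p=\log\tau+\log(50H)/(1-\nu)$. For fixed $\beta_2$, the complexity becomes
$$\mathcal O\Big(\Big(\log(d\kappa)+\frac1{1-\nu}\Big)\log\frac B\varepsilon\Big).$$

Once $\nu>1$, a power of $\tau$ is unavoidable. Define
$$\theta=\frac{\nu-1}{\log(1/\eta)}.$$

**Theorem 2 (Adam: lower bound for every schedule).** *There is an absolute constant $C$ with the following property. Fix $\nu\in(1,2]$, $\eta\in(0,\frac12]$, a horizon $T$ and any step-sizes $\alpha_0,\dots,\alpha_{T-1}>0$. There is $\delta_0>0$ such that, for all $\delta\le\delta_0$ and all $\beta_1\le\beta_2$, some quadratic in dimension $d\le14\,T^{C/\theta}$ and some initialization satisfy*
$$\|Q-I\|_2\le\eta/3,\qquad\eta(Q)\le\eta,\qquad\nu(Q)\le\nu,\qquad\|x_0-x_*\|_2=\|x_0-x_*\|_\infty=1,$$
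*and yet, for every $k\le T$,*
$$f(x_k)\ge\tfrac12f(x_0)\qquad\text{and}\qquad\|x_k-x_*\|_\infty\ge\tfrac13 .$$

On this quadratic, one step of plain GD with step-size $1$ multiplies the loss by at most $\eta^2/9$. Section 4.1 outlines the proof, and Appendix C gives it in full.

To combine the bounds, call a problem *eligible* if
$$\nu(Q)\le\nu,\quad\eta(Q)\le\eta,\quad\tau(Q)\le\tau,\quad q_{\min}\ge\tfrac12,\quad\|x_0-x_*\|_\infty\le1.$$
Let $\mathcal T(\nu,\eta,\tau)$ be the least $T$ for which some schedule and some $\beta_1\le\beta_2$ achieve $\min_{k\le T}\|x_k-x_*\|_\infty\le\frac14$ on all eligible problems, for all sufficiently small $\delta$.

**Corollary 1 (The threshold).** *Let $\eta\le1/50$ and $\tau\ge2$. If $\nu\le1$, then $\mathcal T=\mathcal O(\log\tau)$. If $1<\nu\le2$, then*
$$(\tau/20)^{\theta/C}\ \le\ \mathcal T(\nu,\eta,\tau)\ \le\ \mathcal O_{\nu,\eta}(\tau^{\theta}).$$

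*Proof.* Apply Theorem 1 with $\beta_1=\beta_2=0$. Take $p=2+\log\tau$ in the first case, and $p=2+\log(1/\eta)/\log\nu>1/\theta$ in the second. For the lower bound, the instance of Theorem 2 has $q_{\min}\ge\frac56$ and $\tau(Q)\le1.4d\le20T^{C/\theta}$. ∎

**Remark 2 (Scope).** Theorem 2 needs some restriction on $\delta$, because momentum-free Adam tends to GD when $\alpha_k,\delta\to\infty$ with fixed ratios. Our restriction is strong: the $\delta_0$ we obtain is at least exponentially small in $T$. The instance also depends on the hyper-parameters, and $C$ is large. Section 5 gives explicit instances with no restriction on $\delta$.

### 4.1 Proof Outline of Theorem 2

The objective is essentially a weighted sum of squared residuals $x^{(i)}-\sum_jc_jx^{(j)}$, where $j$ ranges over the children of a vertex $i$ in a tree. While the residuals of $i$ and its parent vanish, the gradient at $i$ is zero, however large its error is. By Lemma 1(b), a perturbation of size $\mathcal O_T(\delta)$ can then steer this coordinate.

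To keep a residual zero during a time window, the children must reproduce their parent's motion. Each child can be steered only for a shorter window. We split the motion between an early child and a late child. When the early child's window ends, it moves unpredictably, but Lemma 1(a) says that its motion is admissible. A third child copies that motion at half speed and cancels it.

This extends the window by a factor of $4/3$ and reduces the speed by a factor of $5$. A chain of $\mathcal O(1/(\nu-1))$ vertices, each slightly faster than its child, restores the speed. This amplification is what requires $\nu>1$. After $\mathcal O(\log T)$ levels of recursion, the root can be steered away from the optimum for all $T$ iterations. Finally, replicating children many more times than their parents brings the Hessian close to the identity.

## 5 Beyond Small $\delta$: Explicit Hard Quadratics

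Here $\beta_2<1$ is fixed. The conclusions hold for every $\beta_1\le\beta_2$, every $\delta>0$ and every schedule, even if these are chosen after seeing $Q$, $x_*$ and $x_0$.

**Theorem 3 (Dependence on dimension).** *Fix $\nu>1$, $\eta\in(0,1)$ and $\beta_2<1$. There is $c>0$ such that, for infinitely many $d$, some $Q$ with unit diagonal, $\|Q-I\|_2\le\eta$ and $\nu(Q)=\nu$ has the following property. If $x_0-x_*=\mathbf 1$, then*
$$\|x_k-x_*\|_\infty<\tfrac12\quad\Longrightarrow\quad\sum_{l<k}\alpha_l\ge d^{\,c}.$$

The matrix is the identity minus a multiple of the adjacency matrix of a tree. Near the root, Adam behaves for a long time as if the objective were concave. The proof is in Appendix D.

**Theorem 4 (Dependence on the condition number).** *Fix $\eta\in(0,1)$ and $\beta_2<1$. There is $c>0$ and a family of quadratics with $\kappa\to\infty$ and*
$$d=\mathcal O(\log\kappa\log\log\kappa),\qquad\eta(Q)\le\eta,\qquad\|x_*\|_\infty=1,$$
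*with the following property. If $x_0$ is uniform on $[-2,2]^d$, then with probability at least $0.99$,*
$$\|x_k-x_*\|_\infty<\tfrac14\quad\Longrightarrow\quad\sum_{l<k}\alpha_l\ge\kappa^{c}.$$

This is the initialization that Das et al. use for diagonal Hessians. In this family, $\nu(Q)$ is a constant of order $H$. The proof is in Appendix E.

**Remark 3.** Step-sizes bounded by a constant multiple of the initial $\ell_\infty$ distance thus require $\Omega(d^c)$ and $\Omega(\kappa^c)$ iterations, respectively. The exponents are small and deteriorate as $\beta_2\to1$. We do not know whether polynomially large step-sizes with a tuned $\delta$ can match Jacobi preconditioning in general. Our lower bounds also do not address the iteration-dependent denominator term that Das et al. add to (2).

# Appendix

## A Proof of Lemma 1

Let $\sigma_k^2=v_k+\delta^2$ and $\tilde\sigma_k^2=\beta_2v_{k-1}+\delta^2$. Then $\beta_1\sigma_{k-1}^2\le\tilde\sigma_k^2\le\sigma_{k-1}^2$. With $t=g_k/\tilde\sigma_k$,
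$$u_k=\psi(t):=\frac{y+t}{\sqrt{1+t^2}},\qquad y=\chi u_{k-1},\qquad\chi=\frac{\beta_1\sigma_{k-1}}{\tilde\sigma_k}\in[\beta_1,\sqrt{\beta_1}].$$

(a) Cauchy–Schwarz gives $u_k\le\sqrt{1+(y^+)^2}\le F(u_{k-1}^+)$. The negative part is symmetric, and the remaining claims follow from Definition 1.

(b) Suppose $u_{k-1}=\gamma a_{k-1}$ and, by symmetry, $a_k\ge0$. Since $\psi$ is continuous and $\psi(-y)=0$, it suffices to find $t_1$ with $\psi(t_1)\ge\gamma a_k$.

If $y\le0$, then $a_{k-1}\le0$ or $\beta_1=0$, so $\gamma a_k\le\frac12$. The choice $t_1=1+2|y|$ gives $\psi(t_1)\ge(1+|y|)/(1+t_1)=\frac12$.

If $y>0$, then $(1-\beta_1)a_{k-1}^2\le1$ gives
$$(\gamma a_k)^2\le\gamma^2\big(1+\beta_1(1-\beta_1)a_{k-1}^2\big)+\beta_1^2u_{k-1}^2\le\tfrac12+y^2 .$$
For $y\ge\frac12$ take $t_1=1/y$, so that $\psi(t_1)^2=1+y^2$. For $y<\frac12$ take $t_1=2$, so that $\psi(t_1)^2\ge\frac45>\frac12+y^2$.

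In every case the solution satisfies $|t|\le2+2|y|\le3\sqrt T$. Hence $\sigma_k^2\le10T\sigma_{k-1}^2$, and $|g_k|\le\sigma_k\le\delta(10T)^{T/2}$. ∎

## B Detailed Version and Proof of Theorem 1

**Theorem 5 (Detailed version of Theorem 1).** *Under the assumptions of Theorem 1, set*
$$s=\tau^{1/(p+1)},\qquad\xi=\frac1{2400\,pH^{7/2}\tau^{1/p}},\qquad E_k=B(1-\xi)^k,\qquad\alpha_k=\frac{E_k}{120\,pH^3s^{1/p}} .$$
*If $\delta\le q_{\min}\alpha_T$, then $\|x_k-x_*\|_\infty\le sE_k$ for all $k\le T$.*

*Proof.* Let $J=I-D^{-1}Q$. Let $h_k=\sqrt H\alpha_k$, which bounds every coordinate's move at step $k$. We use the weighted norms
$$\|x\|_{(p)}^p=\sum_i\mu_i|x^{(i)}|^p,\qquad\mu_i=q_i/\operatorname{tr}Q.$$
The norm of $J$ is $\eta(Q)$ on $L^2(\mu)$ and $\nu(Q)$ on $L^\infty(\mu)$. The Riesz–Thorin inequality $\|J\|_{L^p}\le\|J\|_{L^2}^{2/p}\|J\|_{L^\infty}^{1-2/p}$ therefore gives
$$\|Jx\|_{(p)}^p\le\frac{\|x\|_{(p)}^p}{50H}. \tag{3}$$

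**First stage: large gradients determine the direction.** Fix a coordinate and write $r_k=g_k^{(i)}/q_i$. We claim that
$$|r_k|\ge24H^{5/2}\alpha_k\quad\Longrightarrow\quad\operatorname{sign}(r_k)\,\alpha_ku_k^{(i)}\ge\frac{h_k}{4H}. \tag{4}$$
Since $\|D^{-1}Q\|_\infty\le3$, we have $|r_{k-t}-r_k|\le3h_kt(1-\xi)^{-t}$. Put $b=1-\frac1{2H}$. Then $\beta_2(1-\xi)^{-2}\le b$, $\sum_ttb^t\le4H^2$ and $\sum_tt^2b^t\le16H^3$. For positive $r_k$ as in (4),
$$\frac{m_k^{(i)}}{q_i}\ge r_k-12H^{5/2}\alpha_k\ge\frac{r_k}2,\qquad\frac{\sqrt{v_k^{(i)}+\delta^2}}{q_i}\le\sqrt Hr_k+12H^2\alpha_k+\alpha_k\le2\sqrt Hr_k .$$
Negative $r_k$ is symmetric, which proves (4).

**Second stage: a potential function.** Let $V_k=\|x_k\|_{(p+1)}^{p+1}$. We prove $V_k\le E_k^{p+1}$ by induction. This suffices, because $\|x_k\|_\infty\le sV_k^{1/(p+1)}$. The case $k=0$ is clear.

Drop the index $k$ from $x_k$, $h_k$ and $E_k$. Put $y=Jx$ and $L=24pH^2h$. Then $h\le L/(24p)$ and $L^p\le E^p/(25Hs)$. Let $\Delta_i$ be the change in $|x^{(i)}|^{p+1}$ during this step, divided by $(p+1)h$.

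Suppose $|x^{(i)}|>L$ and $|y^{(i)}|\le(1-\frac1p)|x^{(i)}|$. Then $r_k=x^{(i)}-y^{(i)}$ has the sign of $x^{(i)}$ and satisfies the hypothesis of (4). By the mean value theorem,
$$\Delta_i\le-\frac{(|x^{(i)}|-h)^p}{4H}\le-\frac{|x^{(i)}|^p}{5H}.$$
Otherwise, $\Delta_i\le1.05\max(|x^{(i)}|,L)^p$ and $\max(|x^{(i)}|,L)^p\le L^p+4|y^{(i)}|^p$. In both cases,
$$\Delta_i\le-\frac{|x^{(i)}|^p}{5H}+5|y^{(i)}|^p+\tfrac54L^p .$$
Average with weights $\mu_i$, apply (3), and use $\|x\|_{(p)}^p\ge V_k^{p/(p+1)}/s$. This yields
$$V_{k+1}\le V_k+(p+1)h\Big(-\frac{V_k^{p/(p+1)}}{10Hs}+\frac{E^p}{20Hs}\Big).$$
The right side is convex in $V_k\in[0,E^{p+1}]$. Since $h/(20HsE)=\xi$, its endpoint values are $(p+1)\xi E^{p+1}$ and $(1-(p+1)\xi)E^{p+1}$. The second is larger, and it is at most $E_{k+1}^{p+1}$ by Bernoulli's inequality. ∎

## C Proof of Theorem 2

### C.1 Splitting an admissible sequence

**Lemma 2.** *Let $a$ be admissible from time $b$. For $j\ge1$, put $s=b+j$ and $t=s+\lceil j/3\rceil$. Then $a=a'+2a''$, where $a'$ is admissible from $b$, $a''$ is admissible from $s$, and $a'_k=0$ for $k\ge t-1$. The values $a'_k$ and $a''_k$ depend on the sequence $a$ only through $a_k$.*

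*Proof.* Let $\rho_k=R(k-s+1)$, and define
$$a'_k=\operatorname{sign}(a_k)(|a_k|-2\rho_k)^+,\qquad a''_k=\operatorname{sign}(a_k)\min(|a_k|/2,\rho_k).$$
The function $F$ is nondecreasing and $1$-Lipschitz on $[0,\infty)$, and $\rho_k$ is nondecreasing. Hence
$$a_k^\pm\le F\big((a'_{k-1})^\pm+2\rho_{k-1}\big)\le F\big((a'_{k-1})^\pm\big)+2\rho_k,$$
so $a'$ is admissible. Also $a_k^\pm/2\le F(a_{k-1}^\pm/2)$ and $\rho_k\le F(\rho_{k-1})$. Taking minima shows that $a''$ is admissible.

For $k\ge t-1$, put $n=k-s+1\ge j/3$. Then $|a_k|\le R(j+n)\le R(4n)\le2R(n)$, so $a'_k=0$. ∎

### C.2 The tree

Set
$$N=\Big\lceil\frac{2\log5}{\log\nu}\Big\rceil,\qquad\lambda=5^{1/N}\le\sqrt\nu,\qquad W=\lceil400/\eta^2\rceil .$$
Then $3/(\nu-1)\le N\le6/(\nu-1)$.

Each vertex $i$ has a window $[b_i,e_i)$, a gain $\gamma_i\le\frac12$, a multiplicity $n_i$ and a *signal* $a^{(i)}$ that vanishes before $b_i$. A non-root vertex also has a parent $\pi(i)$ and a coefficient $c_i$. Call $i$ *active* at time $k$ if $k<e_i$. Our goal is to enforce
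$$u_k^{(i)}=\gamma_ia_k^{(i)}\qquad\text{whenever $i$ is active at time $k$.} \tag{5}$$

The tree for a window $[b,e)$ of length $\ell$ has a top vertex with that window, gain $\frac12$ and a given signal $a$. The rest is defined recursively.

- If $\ell=1$, the top vertex has no children.
- If $\ell=2$, it has one child, with coefficient $1$. This child is the tree for $[b,b+1)$ with signal $a$.
- If $\ell\ge3$, a path of $N$ edges descends from the top, each with coefficient $\lambda$. The lower endpoints of these edges are called *relays*. All vertices on the path have window $[b,e)$ and signal $a$. The gain is divided by $\lambda$ along each edge, so the last vertex, the *junction*, has gain $\frac1{10}$.

In the last case, apply Lemma 2 with $j=\lfloor\ell/2\rfloor$. The junction's children are the tops of three further trees:

| Child | Window | Coefficient | Signal at time $k$ |
|---|---|---|---|
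| first | $[b,t)$ | $1/5$ | $a'_k$ |
| second | $[s,e)$ | $2/5$ | $a''_k$ |
| third | $[t,e)$ | $-2/5$ | $u_k^{(\text{first})}\mathbb 1_{k\ge t}$ |

These windows are nonempty and have length at most $3\ell/4$. For the first window, check $3\le\ell\le7$ directly, and use $j+\lceil j/3\rceil\le(2\ell+2)/3$ for $\ell\ge8$.

Take twelve copies of the tree for $[0,T)$, each with root signal $R(k+1)$. Roots have multiplicity $1$. Relays have $n_i=Wn_{\pi(i)}$, and all other non-roots have $n_i=W^Nn_{\pi(i)}$. Define the residuals
$$(Mx)^{(i)}=x^{(i)}-\sum_{j:\pi(j)=i}c_jx^{(j)}.$$
Every child's window lies inside its parent's, so the parent of an active vertex is active.

**Lemma 3.** *If $x_0=0$ and (5) holds at all times before $k$, then $(Mx_k)^{(i)}=0$ for every $i$ active at time $k$.*

*Proof.* It suffices to show $(Mu_l)^{(i)}=0$ for $l<k$. Such $l$ satisfy $l\le e_i-2$.

If the window has length $1$, then $l<b_i$ and $u_l^{(i)}=0$. If it has length $2$, the child is still active and takes the same step as $i$. Above a relay, the coefficient $\lambda$ cancels the ratio of gains.

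At a junction with $l<t$, the children contribute $\frac15\cdot\frac{a'_l}2+\frac25\cdot\frac{a''_l}2=\frac{a_l}{10}$. For $l\ge t$, the first and third children cancel, and the second contributes $\frac{a''_l}5=\frac{a_l}{10}$. ∎

### C.3 The quadratic

Add *clock* variables $z^{(0)},\dots,z^{(T)}$, each of multiplicity $1$. Let $\Omega=\operatorname{diag}(n_i)$, extended by ones on the clock where needed. Put
$$\zeta_0=1,\qquad\zeta_{k+1}=-\alpha_k/\sqrt2,\qquad\omega_k=\delta/\zeta_k .$$
For $l<T$, let $w_l$ be a vector, chosen below, supported on the vertices active at time $l$. Let $S$ be the Hessian of
$$\tfrac12(Mx)^\top\Omega Mx+\tfrac12\|z\|_2^2+\sum_{l<T}z^{(l)}\big(w_l^\top\Omega Mx+\omega_lz^{(l+1)}\big),$$
and put $\widehat Q=\Omega^{-1}S$.

Replace each variable $i$ by a block of $n_i$ coordinates. Define $Q$ to equal $\widehat Q[i,i]\,I$ within block $i$. Between distinct blocks $i$ and $j$, every entry of $Q$ is $S[i,j]/(n_in_j)$. Then $Q$ is symmetric and has three properties.

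- It acts as $\widehat Q$ on block-constant vectors. From a block-constant start, Adam therefore follows (2) with gradient $\widehat Q(x,z)$.
- Its diagonal entries and absolute off-diagonal row sums are those of $\widehat Q$.
- On zero-sum vectors within block $i$, it acts as the scalar $\widehat Q[i,i]$. Its spectrum thus lies between the extreme eigenvalues of $\Omega^{-1/2}S\Omega^{-1/2}$.

Start from $x_0=0$ and $z_0=(1,0,\dots,0)$. With absent terms read as zero, the gradients at vertex $i$ and at clock variable $j$ are
$$g^{(i)}=y^{(i)}-c_i\frac{n_{\pi(i)}}{n_i}\,y^{(\pi(i))},\qquad\text{where }y=Mx+\sum_lz^{(l)}w_l, \tag{6}$$
and
$$z^{(j)}+w_j^\top\Omega Mx+\omega_jz^{(j+1)}+\omega_{j-1}z^{(j-1)}. \tag{7}$$

### C.4 Steering

We choose $w_0,w_1,\dots$ in order. Before choosing $w_k$, we maintain three facts:

1. The first $k$ iterations do not depend on $w_k,\dots,w_{T-1}$.
2. Condition (5) holds before time $k$, with the gradients supplied by Lemma 1(b).
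3. We have $z_k^{(k)}=\zeta_k$, and clock variables $j>k$ have received only zero gradients.

These hold at $k=0$.

At time $k$, Lemma 3 gives $w_j^\top\Omega Mx_k=0$ for $j\ge k$. Also $z_k^{(j)}=0$ for $j>k$. So the current gradient does not depend on any $w_j$ with $j>k$. By (7), clock variable $k+1$ receives gradient $\omega_k\zeta_k=\delta$ and moves to $\zeta_{k+1}$. Later clock variables receive zero gradient.

Since $\zeta_k\ne0$, choosing $w_k$ lets us set $y^{(i)}$ freely at each active vertex. At inactive vertices, $y^{(i)}$ is already fixed. Process the tree by generations, starting at the roots.

Once a generation's parents have been processed, (6) determines the current steps of its inactive vertices. This determines the current signal of each active vertex in that generation. Indeed, every non-root signal comes from the parent's signal or from the step of an inactive sibling.

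All signals are admissible so far. For first and second children this is Lemma 2. For a third child it is Lemma 1(a), because its first sibling has $u_{t-1}=a'_{t-1}/2=0$. We may therefore choose $y^{(i)}$ so that (6) equals the gradient prescribed by Lemma 1(b). This enforces (5) at time $k$ and completes the induction.

To bound the perturbation, note that $|c_i|n_{\pi(i)}/n_i\le\frac12$. Thus (6) gives $|y^{(i)}|\le2\delta(10T)^{T/2}$ at every active vertex. By Lemma 1(a), all clock variables are bounded by $Z=1+\sqrt T\sum_l\alpha_l$. Since active residuals vanish,
$$|\zeta_k|\,\|w_k\|_\infty\le2\delta(10T)^{T/2}+Z\sum_{l<k}\|w_l\|_\infty .$$
Hence $\|w_k\|_\infty$ and $|\omega_k|$ are at most $K\delta$, where $K$ depends only on $T$ and the schedule.

### C.5 Conditioning, dimension and loss

It suffices to prove strict bounds on $\|Q-I\|_2$ and $\nu(Q)$ when all $w_l$ and $\omega_l$ vanish. By C.4, those bounds persist for $\delta\le\delta_0$, where $\delta_0$ depends only on $\nu$, $\eta$, $T$ and the schedule.

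**Spectrum.** On the tree, $\Omega^{-1/2}S\Omega^{-1/2}=(I-P)^\top(I-P)$, where $P[i,j]=c_j\sqrt{n_i/n_j}$ if $\pi(j)=i$ and $P[i,j]=0$ otherwise. The rows of $P$ have disjoint supports and norm at most $\lambda/\sqrt W$. Therefore
$$\|Q-I\|_2\le\frac{2\lambda}{\sqrt W}+\frac{\lambda^2}W\le\frac\eta4.$$
After perturbation, $\|Q-I\|_2\le\eta/3$. This implies $\eta(Q)\le\frac{2\eta/3}{1-\eta/3}\le\eta$.

**Row sums.** The absolute coefficients of any vertex's children sum to at most $\lambda$. A relay has no siblings, so its ratio in (1) is at most
$$\frac{\lambda+\lambda/W}{1+\lambda^2/W}\le\lambda.$$
Any other vertex has diagonal entry at least $1$, and its parent and siblings contribute at most $2W^{-N}$ in total. Since $W^N\ge WN>4/(\nu-1)$, every ratio is below $\sqrt\nu+(\nu-1)/2\le\nu$.

**Dimension.** Let $d(\ell)$ be the total multiplicity of a tree with window length $\ell$ and top multiplicity $1$. Then $d(1)=1$, and for $\ell\ge2$,
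$$d(\ell)\le2W^N+3W^{2N}\max_{\ell'\le3\ell/4}d(\ell').$$
Thus $d(T)\le T^A$ with $A=\log(5W^{2N})/\log(4/3)\le C/\theta$. Including the clock, $d\le12T^A+T+1\le14T^{C/\theta}$.

**Loss.** Put $s_k=\sum_{l<k}\alpha_lR(l+1)$. By (5), each of the twelve roots equals $-s_k/2$. By Lemma 1(a), $z_k^{(0)}\ge1-s_k$. The $\ell_\infty$ error is therefore at least $\max(1-s_k,s_k/2)\ge\frac13$. The squared Euclidean error is at least
$$\big((1-s_k)^+\big)^2+3s_k^2\ge\tfrac34 .$$
The initial error is a unit coordinate vector, and the spectrum lies in $[\frac56,\frac76]$. The loss therefore stays at least $\frac57\cdot\frac34>\frac12$ times its initial value. ∎

## D Proof of Theorem 3

**Lemma 4.** *Let $0<G_0\le\dots\le G_k$, and suppose $|g_l-G_l|\le\rho G_l$ for $l\le k$. If $u$ and $U$ are the normalized steps at time $k$ for $g$ and $G$, then $|u-U|\le7H\rho U$.*

*Proof.* If $\rho\le\frac12$, both the numerator and the denominator change by a factor in $[1-\rho,1+\rho]$. Hence $|u-U|\le4\rho U$.

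Now let $\rho>\frac12$. If $\delta^2\le v_k(G)$, then $U\ge1/\sqrt{2H}$, so $|u|\le\sqrt H\le\sqrt2HU$. Otherwise, $|u|\le(1+\rho)m_k(G)/\delta\le\sqrt2(1+\rho)U$. In both cases, $|u-U|\le(1+\sqrt2H(1+\rho))U\le7H\rho U$. ∎

Let $\Delta=\lceil(2\nu/\eta)^2\rceil$, and let $A$ be the adjacency matrix of a ball of radius $n$ in the $\Delta$-regular tree. Put $Q=I-\frac\nu\Delta A$. Splitting $A$ into its parent-to-child part and its transpose gives $\|A\|_2\le2\sqrt\Delta$. Thus $Q$ has the stated properties, and $d\le\Delta^{n+1}$.

At every non-leaf, $(Q\mathbf 1)^{(i)}=1-\nu<0$. Let $X_k$ be Adam's iterate on the concave scalar function $-(\nu-1)X^2/2$, with the same hyper-parameters and $X_0=1$. This sequence increases, and $X_k\le1+\sqrt H\sum_{l<k}\alpha_l$.

Let $h(i)$ be $n$ minus the depth of $i$, and define
$$\Phi_k=1+\max_{l\le k}\max_i\,2^{h(i)}\frac{|x_l^{(i)}-X_l|}{X_l}.$$
For $l\le k$ and every vertex $i$,
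$$\big|g_l^{(i)}+(\nu-1)X_l\big|\le(1+2\nu)2^{-h(i)}\Phi_kX_l .$$
At a non-leaf this holds even with $\Phi_k-1$ in place of $\Phi_k$. At a leaf, where $h(i)=0$, the missing neighbors add at most $\nu X_l$.

Apply Lemma 4 to $-g^{(i)}$ and $G_l=(\nu-1)X_l$. With $\Lambda=7H(1+2\nu)/(\nu-1)$, we obtain
$$\Phi_{k+1}\le\Phi_k\Big(1+\Lambda\frac{X_{k+1}-X_k}{X_{k+1}}\Big)\le\Phi_k\Big(\frac{X_{k+1}}{X_k}\Big)^{\Lambda}.$$
Hence $\Phi_k\le X_k^\Lambda$. If $\|x_k\|_\infty<\frac12$, the root gives $\Phi_k\ge2^{n-1}$, and so
$$1+\sqrt H\sum_{l<k}\alpha_l\ge2^{(n-1)/\Lambda}.$$
For large $n$, this proves the theorem with $c=\log2/(2\Lambda\log\Delta)$. ∎

## E Proof of Theorem 4

Put $\gamma=1/(21H)$, $\nu=4/\gamma$ and $W=(2\nu/\eta)^2$. For even $n$, take layers $j=0,\dots,n$, each with $w=\lceil32\log(100(n+1))\rceil$ coordinates. Let $x_*=-\mathbf 1$. Write $e_j\in\mathbb R^w$ for the error on layer $j$, and $\bar e_j$ for its mean. Define
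$$f=\tfrac12\sum_{j=0}^nW^j\|e_j\|_2^2-\nu w\sum_{j<n}W^j\bar e_j\bar e_{j+1}.$$
Then $\eta(Q)\le2\nu/\sqrt W=\eta$, $\kappa=\Theta(W^n)$ and $d=\mathcal O(n\log n)$. A coordinate in layer $j$ has gradient $W^jr$, where
$$r=e_j^{(i)}-\nu\bar e_{j+1}-\tfrac\nu W\bar e_{j-1} \tag{8}$$
and absent layers contribute zero.

The initial errors are uniform on $[-1,3]$. By Hoeffding's inequality, all initial layer means are at least $\frac12$ with probability at least $1-(n+1)\exp(-w/32)\ge0.99$. Assume this event. By Lemma 1(a), every error at time $k$ is at most
$$S_k=3+\sqrt H\sum_{l<k}\alpha_l$$
in absolute value.

**Case 1: $\delta>W^{n/2}$.** In layer $0$, $|u_l|\le H(1+\nu)S_l/\delta$. The total movement through time $k$ is at most $H(1+\nu)S_k^2/\delta$. Thus $\bar e_0(k)\ge\frac14$ as long as $S_k^2\le W^{n/2}/(4H(1+\nu))$.

**Case 2: $\delta\le W^{n/2}$.** Put $A_j=3(1+\gamma)^{n-j+1}$. We prove, downward from $j=n$ to $j=n/2$, that
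$$S_k\le A_j\quad\Longrightarrow\quad\bar e_j(k)\ge\max\Big\{\tfrac13,\ \gamma S_k,\ \tfrac12\max_{l\le k}\bar e_j(l)\Big\}. \tag{9}$$

For $j=n$, set $k_*=0$. For $j<n$, let $k_*$ be the first time, possibly infinite, at which $S_k>A_{j+1}$.

For $k<k_*$, equations (8) and (9) for layer $j+1$ show that every coordinate in layer $j$ satisfies
$$\tfrac12\nu\bar e_{j+1}(k)\le-r_k\le\tfrac32\nu\bar e_{j+1}(k).$$
Its gradients so far are therefore all negative. Moreover, $|r_l|\le6|r_k|$ for $l\le k$, and $\delta\le W^j|r_k|$. It follows that $-u_k\ge1/\sqrt{36H+1}\ge1/(7\sqrt H)$.

Consequently, $\bar e_j$ increases through time $k_*$, and
$$\bar e_j(k)\ge\tfrac12+\frac{S_k-3}{7H}\ge3\gamma S_k\qquad(k\le k_*).$$
This also holds for $j=n$. If $k>k_*$ and $S_k\le A_j$, then $S_k\le(1+\gamma)S_{k_*}$, so
$$|\bar e_j(k)-\bar e_j(k_*)|\le S_k-S_{k_*}\le\gamma S_{k_*}\le\tfrac13\bar e_j(k_*).$$
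These two estimates prove (9). In particular, the error is at least $\frac13$ while $S_k\le3(1+\gamma)^{n/2}$.

In both cases, an error below $\frac14$ forces $S_k$ to be exponentially large in $n$. Since $\kappa=\Theta(W^n)$, the theorem follows for large $n$. ∎
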